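# Sharp Stability of Optimal Transport Paths on General Manifolds via Ricci Curvature Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching on manifolds often interpolates between population snapshots along an optimal transport (OT) path, so its reliability depends on how that path responds to noise. A recent guarantee for geodesic convex latent manifolds bounds the squared Wasserstein error of the path by the power $1/6$ of the noise, on symmetric spaces. Newer results for transport maps give the power $1/2$, but only on a fixed smooth space and with constants that depend on its fine geometry. We prove the power $1/2$ for whole trajectories, up to any time $t<1$, from a lower bound on Ricci curvature alone. The theorem holds on every $\mathrm{RCD}(K,N)$ space, allows noise in both endpoints, and asks only for an upper bound on the clean source density. With a lower bound on sectional curvature it extends to $t=1$. A planar example shows that the exponent is optimal, even for noise that is small in $W_\infty$.

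## 1. Introduction

Many scientific experiments observe an evolving population at only a few times. Trajectory inference fills in the missing times, often by moving one snapshot to the next along the OT path of an underlying geometry. Since the snapshots are noisy and the geometry is learned, a useful error bound should depend well on the noise and need little information about the geometry.

The GCL-FM framework (Anonymous, 2026) computes this path in a geodesic convex subset of a symmetric space and pulls it back to the data. Write $\rho_{\nu,\mu}(t)$ for the path from $\nu$ to $\mu$. Its stability theorem, Proposition 4.7, states that
$$W_2(\rho_{\nu,\mu}(t),\rho_{\nu,\tau}(t))^2\le C\,t\,W_2(\mu,\tau)^{1/6}\tag{1}$$
for a source with bounded density on a John domain. The proof rests on a stability estimate for transport maps (Kitagawa et al., 2025). Inserting the newer estimate of Han & Zhu (2026c) already raises the exponent to $1/2$ on each fixed smooth manifold. However, that route needs semiconcavity of the squared distance and a Lipschitz bound for the exponential map. Ricci curvature controls neither, so the route gives no uniform constant under a Ricci bound and does not reach singular limit spaces.

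We estimate the path directly, without passing through the map. Table 1 compares the results. **Our contributions** are the following.

(1.) We prove path stability with exponent $1/2$ on all $\mathrm{RCD}(K,N)$ spaces, for $t<1$ (Theorem 4.2). The exponent is independent of the dimension, and the geometry enters the constant only through $K$, $N$ and the diameter of the data.

(2.) We extend the bound to $t=1$ under a sectional lower bound, including on Alexandrov spaces (Proposition 4.3). This contains (1) (Corollary 4.4).

(3.) We show that $1/2$ is optimal for the path itself at every interior time (Proposition 5.1).

*Table 1. Stability results. Exponents refer to the squared error. The two middle columns concern maps or plans.*

| Property | GCL-FM | Ford (2026) | Han & Zhu (2026c) | This paper |
|---|---|---|---|---|
| Exponent | $1/6$ | $1/2$ | $1/2$ | $1/2$ |
| Space | symmetric | $\mathbb R^d$ | fixed, smooth | $\mathrm{RCD}(K,N)$ |
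| Ricci lower bound suffices | ✗ | N.A. | ✗ | ✔ ($t<1$) |
| No John condition | ✗ | ✔ | ✔ | ✔ |
| Noisy source | ✗ | ✔ | ✗ | ✔ |

## 2. Related Works

**Stability in Euclidean Space.** For bounded source densities, Mérigot (2026) bounds the squared distance between optimal maps by $W_1^{1/2}$. Ford (2026) treats plans with both marginals perturbed. Both build on the quantitative regularity of convex functions (Carlier et al., 2025). We follow their strategy of bounding a duality gap and showing that near-ties are rare, but we need a different proof of the second step. For log-concave sources the exponent improves to $2/3$ under $W_2$ noise (OpenAI, 2026; Wang & Wang, 2026).

**Stability on Curved Spaces.** Kitagawa et al. (2025) obtain the exponent $1/6$ on Riemannian manifolds and conjecture that their results extend to synthetic curvature bounds. Han & Zhu (2026c) obtain $1/2$ on Riemannian and certain sub-Riemannian manifolds. On RCD spaces, Han & Zhu (2026a; 2026b) prove stability of Kantorovich potentials, while their estimate for maps requires an Alexandrov curvature bound.

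**Uniqueness under Ricci Bounds.** On RCD spaces, the optimal geodesic plan from an absolutely continuous source is unique (Gigli et al., 2016, building on Rajala & Sturm, 2014). Theorem 4.2 is a sharp quantitative form of this fact.

**Hamilton–Jacobi Methods.** The difference of two solutions of the quadratic Hamilton–Jacobi equation is transported by their averaged gradient. This is the classical device for uniqueness and $L^1$ stability (see Lin & Tadmor, 2001). Propagating Laplacian bounds through the Hopf–Lax formula by heat flow is due to Mondino & Semola (2021). Our addition is to apply these tools to two penalized problems in order to measure near-ties.

## 3. Preliminaries

### 3.1. Spaces with Ricci Curvature Bounded Below

Throughout, $(M,d,\mathfrak m)$ is an $\mathrm{RCD}(-k,N)$ space of full support, with $k\ge0$ and $1\le N<\infty$. The basic example is a complete connected Riemannian manifold with $\dim M\le N$, $\mathrm{Ric}\ge-k$ and its volume measure. The class is closed under measured Gromov–Hausdorff limits. Finite-dimensional Alexandrov spaces are also RCD spaces. Appendix A lists the properties that we use.

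### 3.2. Optimal Transport Paths

Geodesics are minimizing and have constant speed. An *optimal geodesic plan* from $\nu$ to $\mu$ is the law of a random geodesic $\gamma:[0,1]\to M$ for which $(\gamma_0,\gamma_1)$ is a $W_2$-optimal coupling. The OT path $\rho_{\nu,\mu}(t)$ is the law of $\gamma_t$. We compare trajectories by
$$d_t(\gamma,\gamma')=\sup_{0\le s\le t}d(\gamma_s,\gamma'_s).$$

**Assumption 3.1.** The set $S\subset M$ is compact, $\operatorname{diam}S\le R$ and $o\in S$. The clean pair $(\nu,\mu)$ and the noisy pair $(\nu',\tau)$ are probability measures on $S$, and $\nu\le\Lambda\,\mathfrak m/\mathfrak m(\overline B(o,R))$. The noise level is
$$\delta=W_1(\nu,\nu')+W_1(\mu,\tau).$$

The measures $\mu,\nu',\tau$ are otherwise arbitrary. For instance, they may be empirical.

## 4. Method

The argument has two stages. We first show that few starting points have two distant, nearly optimal positions at time $t$. We then show that noisy trajectories are nearly optimal for the clean problem. Appendix A contains the full statements and proofs.

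### 4.1. Measuring Ambiguous Starting Points

Let $\psi:S\to[0,\infty)$ be continuous with $\min\psi=0$. For $0\le s<1$ and $0<t<1$, define
$$V_s(x)=\min_{y\in S}\Big[\psi(y)+\frac{d(x,y)^2}{2(1-s)}\Big],\qquad e_t(x,z)=\frac{d(x,z)^2}{2t}+V_t(z)-V_0(x)\ge0.\tag{2}$$
Thus $e_t(x,z)$ is the extra cost of visiting $z$ at time $t$ when starting from $x$. The *ambiguous set* is
$$\mathcal A(t,r,\eta)=\{x\in S:\ \exists z,z'\in M,\ d(z,z')\ge r,\ e_t(x,z)\le\eta,\ e_t(x,z')\le\eta\}.$$

**Proposition 4.1.** *(Informal) Uniformly in $\psi$, the ambiguous set has measure $O\big(t(1-t)^{-N}\eta/r^2\big)$.*

The proof steers the problem towards two separated sets at time $t$, which gives two value functions $U^0,U^1$. Their difference $u$ is conserved along the averaged velocity field, so an ambiguous point stays in the band $\{|u|\le\eta\}$. It cannot end near both sets, and this forces it to accumulate a definite amount of $|\nabla u|^2$. A Laplacian bound shows that the entire band holds only $O(\eta)$ of this energy. No Hessian appears, which is why Ricci curvature suffices.

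### 4.2. Robustness of Optimal Transport Paths

**Theorem 4.2.** *(Informal, OT Path Stability) Under Assumption 3.1, the clean and noisy trajectories can be coupled so that, for $0<t<1$,*
$$W_2(\rho_{\nu,\mu}(t),\rho_{\nu',\tau}(t))^2\le\mathbb E\,d_t(\gamma,\gamma')^2\le\frac{C\,(tR)^{3/2}}{(1-t)^{N/2}}\sqrt{\Lambda\delta}+2R\,W_1(\nu,\nu'),$$
*where $C$ depends only on $N$ and $kR^2$.*

The noisy problem may have many optimal paths, and the bound holds for each of them. The factor $(1-t)^{-N/2}$ can be removed at the price of a stronger curvature assumption or a smaller exponent.

**Proposition 4.3.** *(Informal) With a lower bound on sectional curvature, Theorem 4.2 holds for $0<t\le1$ without the factor $(1-t)^{-N/2}$. With only the Ricci bound and $N>2$, we have $\mathbb E\,d_1(\gamma,\gamma')^2=O(\delta^{2/(N+2)})$.*

### 4.3. Pulling Back to the Data Manifold

**Corollary 4.4.** *(Informal) For a bi-Lipschitz encoder into any complete manifold with sectional curvature bounded below, the right side of (1) can be replaced by $C\,t^{3/2}\,W_1(\mu,\tau)^{1/2}$. No symmetry or John condition is needed.*

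## 5. A Worst-Case Toy Dataset

A lower bound for maps does not automatically apply to paths, because distant maps can produce nearby intermediate marginals. We therefore construct an example for the path.

**Proposition 5.1.** *(Informal) At every $t\in(0,1)$, the exponent $1/2$ in Theorem 4.2 is optimal. This holds already in $\mathbb R^2$, with $\nu'=\nu$ and with the target noise measured in $W_\infty$.*

The source consists of $n+1$ thin pieces that form a cycle of near-ties. Moving each target atom by $O(n^{-2})$ shifts the whole assignment by one step. This sends one piece, of mass $1/(n+1)$, far away.

## 6. Conclusion and Limitation

Before the final time, OT paths under a Ricci lower bound have the same worst-case stability exponent as in the plane. We do not claim that the dependence on $t$ is optimal, nor that the exponent $2/(N+2)$ at $t=1$ is. The constant grows with $N$, and the supports must be bounded. The sources in Proposition 5.1 vary with $n$, so particular sources may admit better exponents. Finally, the results concern exact OT paths and do not include the training error of a learned velocity field.

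## Impact Statement

This work is theoretical. Its bounds may help assess how measurement noise affects inferred trajectories.

## A. Proofs for Theoretical Results

**Normalization.** Write $B_j=\overline B(o,j)$. In the proofs in A.1–A.3 we rescale $d$ and $\mathfrak m$ so that $R=1$ and $\mathfrak m(B_1)=1$. This replaces $k$ by $kR^2$, and gives $S\subset B_1$ and $\nu\le\Lambda\mathfrak m$. Unless stated otherwise, $C$ depends only on $N$ and the rescaled $k$, and spatial integrals are against $\mathfrak m$.

We use four published facts about $\mathrm{RCD}(-k,N)$ spaces.

**(F1) Volume** (Sturm, 2006). The space is proper and geodesic, and $\mathfrak m(B(x,2r))\le C\,\mathfrak m(B(x,r))$ for $r\le10$. Hence $\mathfrak m(B_4)\le C$. Also, for $r\le1$, a closed ball of radius $2r$ contains at most $n_0=n_0(N,k)$ points of an $r$-separated set.

**(F2) Calculus** (Cheeger, 1999; Rajala, 2012; Ambrosio et al., 2014b). On locally Lipschitz functions there is a symmetric bilinear form $\langle\nabla f,\nabla g\rangle$, defined $\mathfrak m$-a.e. It is local and obeys the Leibniz and chain rules. The associated norm $|\nabla f|$ equals the local Lipschitz constant of $f$ a.e.

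For continuous $h$, we write $\Delta f\le h$ if $-\int\langle\nabla f,\nabla g\rangle\le\int hg$ for every compactly supported Lipschitz $g\ge0$.

**(F3) Hopf–Lax formula** (Ambrosio et al., 2014a, Section 3). Let $f:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below and somewhere finite. Then
$$Q_sf(x)=\min_y\Big[f(y)+\frac{d(x,y)^2}{2s}\Big]$$
is locally Lipschitz on $(0,\infty)\times M$. It satisfies $Q_sQ_{s'}=Q_{s+s'}$ and $\partial_sQ_sf=-\frac12|\nabla Q_sf|^2$ a.e. Moreover, $Q_sf\to f$ pointwise as $s\downarrow0$.

**(F4) Heat flow** (Ambrosio et al., 2014b; Erbar et al., 2015). Let $p_\epsilon(x)$ be the heat kernel probability measure, with $p_0(x)$ the point mass at $x$. Put $P_\epsilon f(x)=\int f\,dp_\epsilon(x)$. For compactly supported Lipschitz $f,g$,
$$\lim_{\epsilon\downarrow0}\frac1\epsilon\int g\,(P_\epsilon f-f)=-\int\langle\nabla f,\nabla g\rangle.$$
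The space-time Wasserstein estimate of Erbar et al. gives, for $0\le\lambda\le1$,
$$W_2(p_\epsilon(x),p_{\lambda^2\epsilon}(z))^2\le e^{2k\epsilon}\big(d(x,z)^2+2N(1-\lambda)^2\epsilon\big).\tag{3}$$

### A.1. Proof for Proposition 4.1

**Proposition 4.1.** With the normalization above, let $\psi:S\to[0,\infty)$ be continuous with minimum $0$. For $0<t<1$, $0<r\le3\sqrt t$ and $\eta>0$,
$$\mathfrak m(\mathcal A(t,r,\eta))\le\frac{C\,t}{(1-t)^N}\,\frac{\eta}{r^2}.$$

We need three lemmas. Fix $t$ and put
$$\sigma=t(1-t),\qquad T=t+\sigma\le\min(1,2t).$$
Extend $\psi$ by $+\infty$ outside $S$, so that $V_s=Q_{1-s}\psi$. Note that $0\le V_0\le\frac12$ on $S$.

**Lemma A.1.** *Let $Z\subset B_3$ be nonempty and compact. Put $U_t=V_t+d(\cdot,Z)^2/(2t)$ and $U_s=Q_{t-s}U_t$ for $0\le s<t$. For these $s$,*
$$\Delta U_s\le\frac N{T-s}+2kU_s,\qquad\text{and}\qquad 0\le U_s\le\frac C{T-s}\ \text{ on }B_4.$$

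*Proof.* We have
$$U_s(x)=\min_{z\in M,\,y\in S,\,a\in Z}\Big[\psi(y)+\frac{d(x,z)^2}{2(t-s)}+\frac{d(z,y)^2}{2(1-t)}+\frac{d(z,a)^2}{2t}\Big].\tag{4}$$
For $x\in B_4$, choose $y$ with $\psi(y)=0$, and choose $z$ at the fraction $(t-s)/(1-s)$ of a geodesic from $x$ to $y$. This gives $U_s(x)\le\frac{25}{2(1-s)}+\frac{81}{2t}$. The second claim follows because $T-s\le\min(1-s,2t)$.

Now fix any $x\in M$ and a minimizer $(z,y,a)$ in (4). Put $\lambda=\sigma/(T-s)\in(0,1)$, and let $(x',z')$ be an optimal coupling of $p_\epsilon(x)$ and $p_{\lambda^2\epsilon}(z)$. Inequality (3) bounds $\mathbb E\,d(x',z')^2$. Applied with the times $\lambda^2\epsilon$ and $0$, it also gives
$$\mathbb E\,d(z',v)^2\le e^{2k\epsilon}\big(d(z,v)^2+2N\lambda^2\epsilon\big),\qquad v\in\{y,a\}.$$
Use $(z',y,a)$ as a competitor for $U_s(x')$ and take expectations. Since $\psi\ge0$ and $\frac1t+\frac1{1-t}=\frac1\sigma$,
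$$P_\epsilon U_s(x)\le e^{2k\epsilon}\Big[U_s(x)+N\epsilon\Big(\frac{(1-\lambda)^2}{t-s}+\frac{\lambda^2}\sigma\Big)\Big]=e^{2k\epsilon}\Big[U_s(x)+\frac{N\epsilon}{T-s}\Big].\tag{5}$$

Let $g\ge0$ be Lipschitz with compact support, and take $c>\max_{\operatorname{supp}g}U_s$. The function $f=\min(U_s-c,0)$ is Lipschitz with compact support, because $U_s\ge d(\cdot,S)^2/2$. It satisfies $f\le U_s-c$, with equality near $\operatorname{supp}g$. Hence $P_\epsilon f-f\le P_\epsilon U_s-U_s$ on $\operatorname{supp}g$. Multiply by $g/\epsilon$, integrate, and let $\epsilon\downarrow0$ using (5) and (F4). ∎

The next lemma is a standard truncation estimate.

**Lemma A.2.** *For $i=0,1$, let $f_i$ be locally Lipschitz with $\Delta f_i\le h_i$. Suppose that $0\le f_i\le H$ and $h_i\le H$ on $B_4$. Then $u=f_0-f_1$ satisfies, for all $\eta>0$,*
$$\int_{B_3\cap\{|u|<\eta\}}|\nabla u|^2\le CH\eta.$$

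*Proof.* Let $\chi=\min(1,(4-d(\cdot,o))_+)$. Testing the inequality for $f_i$ with $\chi^2(H-f_i)$ gives
$$\int\chi^2|\nabla f_i|^2\le H^2\mathfrak m(B_4)+2H\int\chi|\nabla f_i|.$$
By Cauchy–Schwarz, it follows that $\int\chi|\nabla f_i|\le CH$.

Let $v=\max(-\eta,\min(u,\eta))$. Test the inequality for $f_i$ with $\chi^2(\eta-(-1)^iv)\ge0$. This gives
$$(-1)^i\int\chi^2\langle\nabla f_i,\nabla v\rangle\le2\eta H\,\mathfrak m(B_4)+4\eta\int\chi|\nabla f_i|\le CH\eta.$$
Add the two inequalities and use $\langle\nabla u,\nabla v\rangle=\mathbf 1_{\{|u|<\eta\}}|\nabla u|^2$ a.e. ∎

**Lemma A.3.** *Let $0<r\le\sqrt t$, and let $Z_0,Z_1\subset B_3$ be compact sets at distance at least $r$. Let $A$ be the set of $x\in S$ for which there are $z_0\in Z_0$ and $z_1\in Z_1$ with $e_t(x,z_0),e_t(x,z_1)\le\eta$. Then*
$$\mathfrak m(A)\le C\,t(1-t)^{-N}\eta/r^2.$$

*Proof.* The set $A$ is compact, and we may assume that it is nonempty. Put $b=r^2/(8t)\le\frac18$. If $\eta\ge b/2$, then $\mathfrak m(A)\le1\le16t\eta/r^2$. So assume $\eta<b/2$.

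*Step 1: a comparison function.* Let $U^i_s$ be given by Lemma A.1 with $Z=Z_i$. For $0<s\le t$, put
$$F_s(x)=\min_{x_0\in A}\Big[\frac{d(x_0,x)^2}{2s}-V_0(x_0)\Big],\qquad u=U^0-U^1,\qquad\bar U=\frac{U^0+U^1}2,\qquad\theta=F+\bar U.$$
Choose a $C^1$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\eta,\eta]$ and vanishes outside $(-2\eta,2\eta)$. Define
$$w_s=\zeta(u_s)\,(b-\theta_s)_+,\qquad I(s)=\int w_s.$$
We have $F_s\ge\frac12d(\cdot,S)^2-\frac12$ and $\bar U_s\ge0$. Therefore $0\le w\le1$, and
$$\theta_s(x)<b\quad\Longrightarrow\quad x\in B_3\ \text{ and }\ \bar U_s(x)\le1.\tag{6}$$
By (F3), $I$ is locally Lipschitz on $(0,t)$, and $I'=\int\partial_sw$ a.e.

*Step 2: the two ends.* Since $e_t\ge0$, we have $F_t+V_t\ge0$. Since $d(\cdot,Z_0)+d(\cdot,Z_1)\ge r$,
$$\bar U_t-V_t=\frac{d(\cdot,Z_0)^2+d(\cdot,Z_1)^2}{4t}\ge b.$$
Thus $\theta_t\ge b$ everywhere. Dominated convergence gives $I(s)\to0$ as $s\uparrow t$.

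Next let $x\in A$. We have $V_0(x)\le U^i_0(x)\le V_0(x)+\eta$. The first inequality follows from $U_t^i\ge V_t$, and the second from the competitor $z_i$. Also $F_s(x)\le-V_0(x)$. As $s\downarrow0$, it follows that $\zeta(u_s(x))\to1$ and $\limsup\theta_s(x)\le\eta$. Fatou's lemma gives
$$\liminf_{s\downarrow0}I(s)\ge\tfrac b2\,\mathfrak m(A).\tag{7}$$

*Step 3: transport by the averaged gradient.* By (F3), almost everywhere on $(0,t)\times M$,
$$\partial_sU^i=\tfrac12|\nabla U^i|^2,\qquad\partial_sF=-\tfrac12|\nabla F|^2.$$
Bilinearity then gives
$$\partial_su=\langle\nabla\bar U,\nabla u\rangle,\qquad\partial_s\bar U=\tfrac12|\nabla\bar U|^2+\tfrac18|\nabla u|^2.$$
Put $\mathcal Df=\partial_sf-\langle\nabla\bar U,\nabla f\rangle$. Then $\mathcal Du=0$ and
$$\mathcal D\theta=\tfrac18|\nabla u|^2-\tfrac12|\nabla F|^2-\langle\nabla\bar U,\nabla F\rangle-\tfrac12|\nabla\bar U|^2=\tfrac18|\nabla u|^2-\tfrac12|\nabla\theta|^2.$$
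The chain rule and (6) yield, almost everywhere,
$$\mathcal Dw=-\zeta(u)\,\mathbf 1_{\{\theta<b\}}\,\mathcal D\theta\ge-\tfrac18\mathbf 1_{B_3\cap\{|u|<2\eta\}}|\nabla u|^2.$$

*Step 4: integration.* By Lemma A.1, we may apply Lemma A.2 to $U_s^0,U_s^1$ with $H=C/(T-s)$. Hence $\int\mathcal Dw\ge-C\eta/(T-s)$ for a.e. $s$. Testing the Laplacian bounds of Lemma A.1 with $w_s$, and using (6), gives
$$\int\langle\nabla\bar U_s,\nabla w_s\rangle\ge-\Big(\frac N{T-s}+2k\Big)I(s).$$
Adding the two bounds, we get
$$I'(s)\ge-\Big(\frac N{T-s}+2k\Big)I(s)-\frac{C\eta}{T-s}.$$
Multiply by $e^{2ks}(T/(T-s))^N$ and integrate over $(0,t)$. By Step 2,
$$\tfrac b2\,\mathfrak m(A)\le C\eta\int_0^t\frac{T^N\,ds}{(T-s)^{N+1}}\le C\eta\Big(\frac T\sigma\Big)^N\le C\eta\Big(\frac2{1-t}\Big)^N.$$
Substituting $b=r^2/(8t)$ proves the lemma. ∎

*Proof of Proposition 4.1.* Write $\mathcal A=\mathcal A(t,r,\eta)$. For $x\in S$, the inequality $e_t(x,z)\le\eta$ implies $d(x,z)^2\le1+2\eta$. Hence $\mathcal A$ is compact. If $\eta\ge1$, then $\mathfrak m(\mathcal A)\le1\le9t\eta/r^2$. So assume $\eta<1$. Then every such $z$ lies in $B_3$.

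We separate pairs of points by their distance to a random set, as in Bourgain (1985). Put $r'=r/3$, and let $\mathcal N$ be a maximal $r'$-separated subset of $B_3$. It is finite. Form $\mathcal N'$ by keeping each point independently with probability $q=1/(n_0+1)$. Set
$$Z_0=\{z\in B_3:d(z,\mathcal N')\le r'\},\qquad Z_1=\{z\in B_3:d(z,\mathcal N')\ge2r'\}.$$
These sets are at distance at least $r'$. Let $A$ be the corresponding set of Lemma A.3.

Fix $x\in\mathcal A$ with witnesses $z,z'$. Choose $p\in\mathcal N$ with $d(p,z)<r'$, so that $d(p,z')>2r'$. With probability at least $q(1-q)^{n_0}\ge q/3$, the point $p$ is kept and all points of $\mathcal N\cap\overline B(z',2r')$ are discarded. In that event $z\in Z_0$ and $z'\in Z_1$, so $x\in A$. Thus $\frac q3\,\mathfrak m(\mathcal A)\le\mathbb E\,\mathfrak m(A)$, and Lemma A.3 with $r'$ concludes the proof. ∎

### A.2. Proof for Theorem 4.2

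**Theorem 4.2.** Let $(M,d,\mathfrak m)$ be an $\mathrm{RCD}(-k,N)$ space and let Assumption 3.1 hold. Let $\gamma$ and $\gamma'$ follow any optimal geodesic plans from $\nu$ to $\mu$ and from $\nu'$ to $\tau$. Couple them in any way for which $\mathbb E\,d(\gamma_0,\gamma'_0)=W_1(\nu,\nu')$. Then for all $0<t<1$,
$$\mathbb E\,d_t(\gamma,\gamma')^2\le C(N,kR^2)\,\frac{(tR)^{3/2}}{(1-t)^{N/2}}\sqrt{\Lambda\delta}+2R\,W_1(\nu,\nu').$$
Such a coupling exists by gluing, so the right side also bounds $W_2(\rho_{\nu,\mu}(t),\rho_{\nu',\tau}(t))^2$.

*Proof. Step 1: the duality gap.* By Kantorovich duality (Villani, 2009, Theorem 5.10), there is $\psi:S\to\mathbb R$ such that, with $V_0$ as in (2),
$$\tfrac12W_2(\nu,\mu)^2=\int V_0\,d\nu-\int\psi\,d\mu,\qquad\psi(y)=\max_{x\in S}\big[V_0(x)-\tfrac12d(x,y)^2\big].$$
On $S$, the cost $d^2/2$ is $1$-Lipschitz in each variable, so $\psi$ is $1$-Lipschitz. We add a constant to make $\min\psi=0$.

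By Cauchy–Schwarz, every Lipschitz curve $\omega:[0,1]\to M$ with $\omega_1\in S$ satisfies
$$0\le e_s(\omega_0,\omega_s)\le\frac12\int_0^1|\dot\omega|^2+\psi(\omega_1)-V_0(\omega_0),\qquad0<s<1.\tag{8}$$
For $\omega=\gamma$, the right side has mean zero. Hence, almost surely, $e_s(\gamma_0,\gamma_s)=0$ for all $s$.

Put $\alpha=d(\gamma_0,\gamma'_0)\le1$ and $\ell=d(\gamma'_0,\gamma'_1)\le1$, and define
$$G=\tfrac12\ell^2+2\alpha+\psi(\gamma'_1)-V_0(\gamma_0).$$
Gluing and the Lipschitz bound on the cost give $\frac12W_2(\nu',\tau)^2\le\frac12W_2(\nu,\mu)^2+\delta$. Therefore
$$\mathbb EG\le\delta+2W_1(\nu,\nu')+\int\psi\,d(\tau-\mu)\le3\delta.\tag{9}$$

For each outcome, let $\omega$ follow a geodesic from $\gamma_0$ to $\gamma'_0$ and then follow $\gamma'$, at the constant speed $\alpha+\ell\le2$. We use $\omega$ only to prove inclusions of events, so no measurable choice is needed. The points $\omega_s$ and $\gamma'_s$ lie at arclengths $s(\alpha+\ell)$ and $\alpha+s\ell$ on this curve. Moreover, $\frac12(\alpha+\ell)^2\le\frac12\ell^2+2\alpha$. With (8), this gives
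$$d(\omega_s,\gamma'_s)\le\alpha,\qquad0\le e_s(\gamma_0,\omega_s)\le G.\tag{10}$$

*Step 2: a tail bound.* Let $Y_t=(d_t(\gamma,\gamma')-\alpha)_+$, so that $Y_t\le2t$. Fix $r,\eta>0$ and put $s_j=jr/6$ for $j\ge1$.

Suppose that $Y_t>r$ and $G\le\eta$. By (10), $d(\gamma_s,\omega_s)>r$ for some $s\le t$. The function $s\mapsto d(\gamma_s,\omega_s)$ is $3$-Lipschitz and vanishes at $0$. So $s>r/3$, and the function exceeds $r/2$ at the last grid point $s_j\le s$. The points $\gamma_{s_j}$ and $\omega_{s_j}$ then show that $\gamma_0\in\mathcal A(s_j,r/2,\eta)$.

Proposition 4.1 applies at each grid point $s_j\le t$, because $r/2\le3s_j\le3\sqrt{s_j}$. Using Markov's inequality, (9) and $\nu\le\Lambda\mathfrak m$, we get
$$\mathbb P(Y_t>r)\le\frac{3\delta}\eta+\frac{C\Lambda\eta}{r^2}\,\Sigma(t,r),\qquad\Sigma(t,r)=\sum_{j:\,s_j\le t}\frac{s_j}{(1-s_j)^N}.$$
Taking the infimum over $\eta$ gives
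$$\mathbb P(Y_t>r)\le\frac Cr\sqrt{\Lambda\delta\,\Sigma(t,r)}.\tag{11}$$

*Step 3: integration.* We have $\Sigma(t,r)\le6t^2r^{-1}(1-t)^{-N}$. Hence
$$\mathbb EY_t^2=\int_0^{2t}2r\,\mathbb P(Y_t>r)\,dr\le\frac{Ct\sqrt{\Lambda\delta}}{(1-t)^{N/2}}\int_0^{2t}\frac{dr}{\sqrt r}\le\frac{Ct^{3/2}\sqrt{\Lambda\delta}}{(1-t)^{N/2}}.$$
Finally, $d_t(\gamma,\gamma')^2\le2Y_t^2+2\alpha$ and $\mathbb E\alpha=W_1(\nu,\nu')$. Undoing the rescaling gives the claim. ∎

### A.3. Proof for Proposition 4.3

**Proposition 4.3.** Assume the setting of Theorem 4.2.

(i) Suppose also that $(M,d)$ has curvature at least $-\kappa$ in Alexandrov's sense, where $\kappa>0$. On a manifold this means sectional curvature at least $-\kappa$. Then for $0<t\le1$,
$$\mathbb E\,d_t(\gamma,\gamma')^2\le C(N,kR^2,\kappa R^2)\,(tR)^{3/2}\sqrt{\Lambda\delta}+2R\,W_1(\nu,\nu').$$

(ii) Without this extra assumption, if $N>2$, then
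$$\mathbb E\,d_1(\gamma,\gamma')^2\le C(N,kR^2)\,R^2(\Lambda\delta/R)^{2/(N+2)}+2R\,W_1(\nu,\nu').$$

*Proof.* We keep the notation of A.2.

(i) Here $C$ may also depend on the rescaled $\kappa$. Theorem 4.2 covers $t\le\frac12$. It therefore suffices to prove $\mathbb EX^2\le C\sqrt{\Lambda\delta}$ for
$$X=\sup_{1/2\le s\le1}d(\gamma_s,\gamma'_s)\le3.$$

Fix $s\in[\frac12,1]$. Now let $\omega$ be a geodesic from $\gamma_0$ to $\gamma'_s$ on $[0,s]$, continued by $\gamma'$ on $[s,1]$. Then
$$\frac12\int_0^1|\dot\omega|^2\le\frac{(\alpha+s\ell)^2}{2s}+\frac{(1-s)\ell^2}2\le\frac{\ell^2}2+2\alpha.$$
By (8), $e_{1/2}(\gamma_0,\omega_{1/2})\le G$.

On $[0,s]$, the curves $\gamma$ and $\omega$ are geodesics of length at most $2$ from the same point. Let $\mathbb H$ be the plane of curvature $-\kappa$. Choose tangent vectors $v,v'$ at one point of $\mathbb H$, whose norms are the two speeds, such that
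$$d_{\mathbb H}(\exp(v/2),\exp(v'/2))=d(\gamma_{1/2},\omega_{1/2}).$$
By Toponogov's theorem, the comparison angle does not increase as the two geodesics are extended (Burago et al., 2001, Chapters 4 and 10). The exponential map of $\mathbb H$ does not decrease distances, and on the ball of radius $2$ it is Lipschitz with constant $L_\kappa=\sinh(2\sqrt\kappa)/(2\sqrt\kappa)\ge1$. Thus
$$d(\gamma_s,\gamma'_s)\le d_{\mathbb H}(\exp(sv),\exp(sv'))\le L_\kappa|v-v'|\le2L_\kappa\,d(\gamma_{1/2},\omega_{1/2}).$$

For $0<r\le3$, the event $\{X>r,\ G\le\eta\}$ therefore forces $\gamma_0\in\mathcal A(\frac12,\frac r{2L_\kappa},\eta)$. Proposition 4.1 and (9) give
$$\mathbb P(X>r)\le\inf_{\eta>0}\Big(\frac{3\delta}\eta+\frac{C\Lambda\eta}{r^2}\Big)\le\frac{C\sqrt{\Lambda\delta}}r.$$
Integrating against $2r\,dr$ over $(0,3)$ proves (i).

(ii) Let $0<r<2$ and $t=1-r/4$. Since $Y_1\le Y_t+2(1-t)$, the event $Y_1>r$ implies $Y_t>r/2$. Moreover,
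$$\Sigma(t,r/2)\le\sum_{i\ge0}\Big(\frac r4+\frac{ir}{12}\Big)^{-N}\le Cr^{-N}.$$
Put $r_*=(\Lambda\delta)^{1/(N+2)}$. Then (11) gives $\mathbb P(Y_1>r)\le C(r_*/r)^{(N+2)/2}$. For $N>2$, splitting the integral at $r_*$ yields $\mathbb EY_1^2\le Cr_*^2$. We conclude as in Step 3 of A.2. ∎

### A.4. Proof for Corollary 4.4

**Corollary 4.4.** Let $M$ be a complete connected Riemannian $n$-manifold with sectional curvature at least $-\kappa$. Let $D$ be a data manifold in Euclidean space, and let $\varphi:D\to M$ satisfy
$$L^{-1}|x-y|\le d(\varphi(x),\varphi(y))\le L|x-y|.$$
Let $\nu,\mu,\tau$ be probability measures on $D$ whose images satisfy Assumption 3.1 with $\nu'=\nu$. Suppose that the two latent OT paths stay in $\varphi(D)$, and let $\rho_{\nu,\mu},\rho_{\nu,\tau}$ be their images under $\varphi^{-1}$. Then, in Euclidean Wasserstein distances and for $0\le t\le1$,
$$W_2(\rho_{\nu,\mu}(t),\rho_{\nu,\tau}(t))^2\le C(n,\kappa R^2)\,L^{5/2}(tR)^{3/2}\sqrt{\Lambda\,W_1(\mu,\tau)}.$$

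*Proof.* The manifold is $\mathrm{RCD}(-(n-1)\kappa,n)$, so Proposition 4.3(i) applies. Encoding multiplies $W_1$ by at most $L$, and decoding multiplies $W_2^2$ by at most $L^2$. ∎

**Discussion.** Symmetric spaces are complete and homogeneous, so their sectional curvature is bounded. Since $t^{3/2}\le t$ and $W_1(\mu,\tau)\le\min(W_2(\mu,\tau),LR)$, the corollary implies (1).

### A.5. Proof for Proposition 5.1

**Proposition 5.1.** Fix $0<t<1$ and an even integer $n\ge\max(16,1/t)$. There are probability measures $\nu,\mu,\tau$ on the disc of radius $8$ in $\mathbb R^2$ such that $\nu$ has density at most $67$ and
$$W_\infty(\mu,\tau)\le\frac1{10n^2},\qquad W_2(\rho_{\nu,\mu}(t),\rho_{\nu,\tau}(t))^2\ge\frac{\min(t,1-t)^2}{n+1}.$$
Hence no bound $W_2^2\le C\,W_\infty(\mu,\tau)^\beta$ with $\beta>\frac12$ holds uniformly under Assumption 3.1.

*Proof. Construction.* Put $h=1/n$. Let $I_i=[4,5]$ for even $i$ and $I_i=[1,2]$ for odd $i$. Define
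$$E_0=\{-a(\xi,1):a\in[4,5],\ |\xi-\tfrac12|\le\tfrac h{200}\},$$
$$E_i=\{a(\xi,1):a\in I_i,\ |\xi-(i-\tfrac12)h|\le\tfrac h{200}\},\qquad1\le i\le n.$$
These sets are disjoint, and each has area at least $3h/200$. Let $\nu$ spread mass $1/(n+1)$ uniformly on each. Its density is at most $200/3$.

For $0\le j\le n$, put
$$y_j=\big(jh,-\tfrac12(jh)^2\big),\qquad g_j(x)=\tfrac{h^2}{20}\big[(-1)^j(x_2-3)-j\big],\qquad f_j^\pm(x)=x\cdot y_j\pm g_j(x).$$
The affine function $f_j^\pm$ has gradient $y_j^\pm=y_j\pm(-1)^j(0,h^2/20)$. Let $\mu$ be uniform on the points $y_j^+$, and let $\tau$ be uniform on the points $y_j^-$. Then $W_\infty(\mu,\tau)\le h^2/10$.

*The maximum on $E_i$ for $i\ge1$.* Here $x\cdot y_j=\frac a2\big(\xi^2-(\xi-jh)^2\big)$ and $(-1)^i(x_2-3)\in[1,2]$. Hence
$$|x\cdot(y_i-y_{i-1})|\le\frac{h^2}{40},\qquad g_i-g_{i-1}\ge\frac{h^2}{20}.$$
For $j\notin\{i-1,i\}$, let $j^*$ be the nearer of these two indices and put $q=|j-j^*|$. Then
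$$x\cdot(y_{j^*}-y_j)\ge\frac{q^2h^2}2,\qquad|g_j-g_{j^*}|\le\frac{(4+q)h^2}{20}\le\frac{qh^2}4.$$
So $f_j^+$ is largest at $j=i$, and $f_j^-$ is largest at $j=i-1$.

*The maximum on $E_0$.* Here $x\cdot y_j=-\frac a2\,jh(1-jh)+a(\frac12-\xi)jh$. For $0<j<n$,
$$x\cdot(y_j-y_0)\le-h+\frac h{40},\qquad|g_j-g_0|\le\frac{(16+n)h^2}{20}\le\frac h{10}.$$
Also $|x\cdot(y_n-y_0)|\le h/40$ and $g_0-g_n=h/20$. So $f_j^+$ is largest at $j=0$, and $f_j^-$ is largest at $j=n$.

The gradients of the convex functions $\max_jf_j^+$ and $\max_jf_j^-$ therefore push $\nu$ to $\mu$ and to $\tau$. By Brenier's theorem they are the optimal maps.

*Separation of the paths.* The measure $\rho_{\nu,\mu}(t)$ gives mass at least $1/(n+1)$ to $P=(1-t)E_0+ty_0^+$. On $P$ the first coordinate is at most $-(1-t)$.

The measure $\rho_{\nu,\tau}(t)$ is supported on the sets $(1-t)E_i+ty_{i-1}^-$ for $i\ge1$, where the first coordinate is nonnegative, and on $P'=(1-t)E_0+ty_n^-$.

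The linear form $z\mapsto z_1-z_2/2$ has norm less than $6/5$, and its absolute value on $E_0$ is at most $h/40$. Its values on $P'$ exceed its values on $P$ by at least $\frac54t-\frac h{20}\ge\frac65t$. Thus $\operatorname{dist}(P,P')\ge t$.

Every coupling of the two marginals must therefore move mass $1/(n+1)$ by at least $\min(t,1-t)$. ∎
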